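# The rate of parameter estimation in ordinary differential equations with power-law flows and unknown initial conditions, via Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the estimation of a parameter shared by $N$ subjects who follow one ordinary differential equation from different unknown initial conditions. All subjects are measured at the same $m$ times, with Gaussian noise of known variance. The initial conditions have an unknown density, bounded above and below on a box. For one-parameter models whose sampled flow is a power law, including a two-species Lotka–Volterra system, we determine the logarithm of the best attainable error at every parameter value, up to constant factors. It is an explicit function of the rational approximations of the parameter. For these models the minimax risk is $\exp\{-\Theta(\log N/(\log\log N)^{1/m})\}$ when $m\ge3$. A polynomial rate is attainable at a given parameter exactly when it satisfies a doubly exponential Diophantine condition. For fully observed polynomial models of any dimension that are affine in the parameter and satisfy a Lie rank condition, we prove the minimax upper bound with $m-1$ in place of $m$.

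## 1. Introduction

Consider an ordinary differential equation (ODE)

$$\dot x(t)=f(t,x(t),\theta),\qquad x(0)=x_0, \tag{1}$$

with state in $\mathbb R^d$, parameter $\theta$ in a compact set $\Theta$, and initial condition $x_0$ in a box $\chi$. Write $X_{\theta,x_0}$ for its solution. Subjects $i=1,\dots,N$ share $\theta$, but each has its own initial condition $x_{0,i}$. They are seen at $m=r+1\ge2$ common times $0=t_0<\dots<t_r$:

$$Y_{ij}=\mathbf C X_{\theta,x_{0,i}}(t_j)+\epsilon_{ij}. \tag{2}$$

Here $\mathbf C$ is an observation matrix, and the errors are independent $N(0,\sigma^2I)$ vectors with $\sigma>0$ known. The schedule stays fixed while $N$ grows.

Clairon (2018) used discrete optimal control to build an estimator that accepts sparse data and profiles out the initial condition. Its theory lets the number of observations on one trajectory grow. Its application, however, is to Lotka–Volterra interactions shared by several subjects, and its conclusion proposes a population version. Clairon et al. (2021) constructed that version and proved asymptotic normality around the optimizer of the limiting criterion. With boundedly many visits, this optimizer need not be the true parameter, because the $x_{0,i}$ are incidental parameters (Neyman and Scott, 1948). This leaves a basic question: how accurately can any method recover $\theta$ without a parametric model for the initial conditions?

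Consistency in such mixture models goes back to Kiefer and Wolfowitz (1956), and Bonhomme (2012) gave a general construction of estimating equations free of the mixing law. Rates have mostly been studied for errors-in-variables regression, which corresponds to two visits. The rate $N^{-1/2}$ holds for linear and polynomial relationships (Bickel and Ritov, 1987; Chan and Mak, 1985). Taupin (2001) and Butucea and Taupin (2008) obtained upper bounds for general regression functions, and the latter asked whether $N^{-1/2}$ is always possible. Chen et al. (2025) excluded polynomial rates for the projection coefficient on a non-analytic function of a latent variable. These works do not give matching bounds for an analytic, non-algebraic relationship such as the flow of (1).

We obtain matching bounds for a class of models that contains

$$\dot x_1=x_1\{\rho_1(t)+\theta x_2\},\qquad \dot x_2=x_2\{\rho_2(t)-x_2\}, \tag{3}$$

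where only the interaction $\theta$ is unknown. Put

$$L=\log N,\qquad \omega(R)=\begin{cases}R^{r}&\text{if } r\ge2,\\ R\log R&\text{if } r=1.\end{cases}$$

To an irreducible fraction $p/q$ attach $n=\log(1/|q\theta-p|)$, and define

$$H_N(\theta)=\min\left\{L,\ \inf_{p/q:\ 0<n\le L}\left[n+\frac{L}{\log L}\,\omega\!\left(\frac{2qL}{n}\right)\right]\right\}. \tag{4}$$

Assuming that the initial conditions have a density bounded above and below, we prove the following.

1. For power-law flows, one estimator has error at most $e^{-cH_N(\theta)}$ at every $\theta$. No procedure can distinguish $\theta$ from a value within $e^{-CH_N(\theta)}$ of it.
2. For these flows and $m\ge3$, the minimax risk on any interval has logarithm of order $-L/(\log L)^{1/m}$. Each additional visit therefore changes the rate. The case $m=2$ has one more iterated logarithm.
3. For these flows and $m\ge3$, a polynomial rate is attainable at $\theta$ if and only if $|q\theta-p|\ge\exp(-e^{Bq^{m-1}})$ for some $B$ and all $p/q\ne\theta$.
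4. For fully observed polynomial ODEs, affine in $\theta$ and satisfying a Lie rank condition, the same estimator has risk at most $\exp\{-cL/(\log L)^{1/(m-1)}\}$.

Several tools are borrowed. The estimator is a denoised method of moments (Wu and Yang, 2020). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). Playing an auxiliary polynomial against a zero estimate is Siegel's method from transcendental number theory. The closest analytic result known to us is that of Coman and Poletsky (2010), who relate the size of polynomials on the plane curve $(e^s,e^{\theta s})$ to the continued fraction of $\theta$. We need an estimate of sharp order in every codimension, with multiplicities and unequal degrees. We prove it using the Brownian discretization of Lyons and Sullivan (1984) and Brownian windings on an abelian cover, as studied by Lyons and McKean (1984).

Section 2 defines the estimator. Section 3 states the results and Section 4 gives examples. Complete proofs are in the supplementary materials that follow the conclusion.

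## 2. Model and methodology

### 2.1. Nuisance class

Let $\lambda$ be the uniform law on $\chi$. Let $\mathcal G$ be the set of laws whose density with respect to $\lambda$ lies between $1/2$ and $2$. The $x_{0,i}$ are drawn from an unknown $G\in\mathcal G$, independently of each other and of the errors.

Stack the noiseless measurements of one subject into a vector $\mu_\theta(x_0)$, so that $Y_i=\mu_\theta(x_{0,i})+\epsilon_i$. Write $P^N_{\theta,G}$ for the law of the sample. The minimax risk is

$$\mathcal R_N=\inf_{\tilde\theta}\ \sup_{\theta\in\Theta,\,G\in\mathcal G}\mathbb E_{\theta,G}|\tilde\theta-\theta|.$$

### 2.2. Formal estimator definition

For a multi-index $\alpha$, let $h_\alpha(y)=\mathbb E(y+\mathrm i\epsilon)^\alpha$, where $\epsilon\sim N(0,\sigma^2I)$. This Hermite polynomial satisfies $\mathbb Eh_\alpha(\mu+\epsilon)=\mu^\alpha$. Set

$$M_\alpha(\theta,G)=\int\mu_\theta^\alpha\,dG,\qquad k_0=\left\lfloor\frac{L}{4\log L}\right\rfloor,$$

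$$S_N(\theta,G)=\max_{|\alpha|\le k_0}\left|\frac1N\sum_{i=1}^N h_\alpha(Y_i)-M_\alpha(\theta,G)\right|.$$

The estimator $\widehat\theta$ is the first component of a pair that minimizes $S_N$ over $\Theta\times\mathcal G$ to within $N^{-1/4}$. We choose the pair from a countable set whose moment vectors are dense, which ensures measurability. Thus we profile on the law of the initial conditions rather than on their individual values.

## 3. Theoretical analysis

### 3.1. Required conditions

The matching bounds use only the first condition.

**Condition 1 (power-law flow).** $\Theta$ is a compact interval of positive length. The initial condition is $(x,z)\in\chi=K\times K'$. Here $K$ is a compact interval of positive length, and $K'\subset(0,\infty)$ is a compact interval or a point. Up to the order of its coordinates,

$$\mu_\theta(x,z)=\big(\pi(x,z),\ c_1z\,u_1^\theta,\dots,c_rz\,u_r^\theta\big),\qquad u_j=b_j(x-a_j),$$

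where $c_j\neq0$, $b_j>0$, and the $a_j<\min K$ are distinct. The entries of $\pi$ are polynomials in $z,x,1/u_1,\dots,1/u_r$ that do not depend on $\theta$. They include $x$, and also $z$ unless $K'$ is a point.

The general upper bound uses the next two.

**Condition 2.** The whole state is observed, $\chi$ has non-empty interior, and $f(x,\theta)=f_0(x)+\sum_a\theta_af_a(x)$ with autonomous polynomial fields $f_a$. Solutions exist on $[0,t_r]$ for all $(\theta,x_0)\in\Theta\times\chi$.

**Condition 3.** For a field $g$ on $\mathbb R^d$, write $g^{[m]}(y_0,\dots,y_r)=(g(y_0),\dots,g(y_r))$. For all $\theta\in\Theta$, $x_0\in\chi$ and $v\ne0$, the Lie algebra generated by $f(\cdot,\theta)^{[m]}$ and $(\sum_av_af_a)^{[m]}$ spans $\mathbb R^{dm}$ at $\mu_\theta(x_0)$.

Condition 3 is the rank condition for steering $m$ points simultaneously (Agrachev and Sarychev, 2020).

Throughout, $c$ and $C$ denote positive constants that depend only on the model, including $\Theta$, $\chi$, $\sigma$ and the schedule. They may change from line to line. The symbol $\asymp$ means equality up to such constants.

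### 3.2. The rate at a given parameter

Assume Condition 1. For a polynomial $Q$ in $x$, the $1/u_j$ and new variables $y_1,\dots,y_r$, let $Q^\theta(x)$ be its value at $y_j=u_j^\theta$. Write $\|\cdot\|_K$ for the supremum norm on $K$.

Fix an irreducible fraction $p/q$ with $\delta=q\theta-p\ne0$. The curve $y_j=u_j^\theta$ lies at distance of order $|\delta|$ from the algebraic curve $y_j^q=u_j^p$. We magnify the gap by setting

$$w_j=\frac{y_j^qu_j^{-p}-1}{\delta},\qquad T_j=y_j\frac{\partial}{\partial y_j},\qquad D_j=\delta T_j .$$

For a multiple $A$ of $q$, let $\mathcal P(k,A)$ be the real vector space with basis

$$x^i\prod_{j=1}^r y_j^{\gamma_j}w_j^{\beta_j},\qquad 0\le i\le k,\quad 0\le\gamma_j<q,\quad 0\le\beta_j<A/q.$$

Its dimension is $(k+1)A^r$. Let $\|Q\|$ be the sum of the absolute values of the coefficients in this basis. In each variable,

$$D(y^\gamma w^\beta)=\delta(\gamma+q\beta)y^\gamma w^\beta+q\beta\, y^\gamma w^{\beta-1}. \tag{5}$$

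So $D_j$ preserves $\mathcal P(k,A)$, and its norm is at most $2A$ when $|\delta|\le1$.

Call $(p/q,R,k)$ *regular* if $R\ge2$ is a multiple of $q$, $0<|\delta|\le1/R$, and $R\le(\log k)^2$. The next two propositions hold uniformly over $\theta\in\Theta$ and regular triples.

**Proposition 1.** *There is a constant $C_1$ with the following property. For every integer $J\ge1$, every $k$ large enough in terms of $J$, and every $Q\in\mathcal P(k,JR)$,*

$$\max_{\alpha\in\{0,\dots,J-1\}^r}\|(D^\alpha Q)^\theta\|_K\ \ge\ e^{-C_1k\omega(R)}\|Q\|.$$

It is essential that $C_1$ does not depend on $J$.

**Proposition 2.** *There is an integer $J$ such that, for all large $k$, some $Q\in\mathcal P(k,JR)$ satisfies $\|Q\|=1$ and $\|Q^\theta\|_K\le e^{-2C_1k\omega(R)}$.*

Proposition 1 with $J=1$ bounds the change of $G$ needed to hide a change of $\theta$. Together, the two propositions produce a polynomial that is much smaller on the curve than one of its transverse derivatives. Such a polynomial detects a change of $\theta$.

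**Theorem 3.** *Under Condition 1 there are $c,C,N_0$ such that, for every $N\ge N_0$ and every $\theta\in\Theta$:*

*(i)* $\ \sup_{G\in\mathcal G}\mathbb E_{\theta,G}|\widehat\theta-\theta|\le e^{-cH_N(\theta)}$;

*(ii) for every $\theta'\in\Theta$ with $|\theta'-\theta|\le e^{-CH_N(\theta)}$, there are $G,G'\in\mathcal G$ such that the total variation distance between $P^N_{\theta,G}$ and $P^N_{\theta',G'}$ is at most $1/N$.*

The terms of (4) have the following meaning. Gaussian noise leaves about $L/\log L$ moments accessible. Across a gap of width $e^{-n}$, only about $L/n$ moments carry information. The first term in (4) records the width of the gap, and the second records the relative precision with which those moments determine it.

### 3.3. Minimax rate and polynomial rates

**Corollary 4.** *Under Condition 1,*

$$\log\frac1{\mathcal R_N}\asymp\begin{cases}\dfrac{\log N}{(\log\log N)^{1/m}}&\text{if } m\ge3,\\[3mm] \log N\left(\dfrac{\log\log\log N}{\log\log N}\right)^{1/2}&\text{if } m=2,\end{cases}$$

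*and $\widehat\theta$ attains this rate.*

**Corollary 5.** *Assume Condition 1 and fix $\theta\in\Theta$. Suppose that, for some $B>0$,*

$$|q\theta-p|\ge\exp\big(-e^{B\omega(2q)}\big)\quad\text{for all irreducible }p/q\ne\theta. \tag{6}$$

*Then $\sup_G\mathbb E_{\theta,G}|\widehat\theta-\theta|\le N^{-c(\theta)}$ for some $c(\theta)>0$ and all large $N$.*

*If (6) fails for every $B$, then for each $\eta>0$ there are infinitely many $N$ at which every $\theta'\in\Theta$ within $N^{-\eta}$ of $\theta$ is indistinguishable from $\theta$, in the sense of Theorem 3(ii).*

The values that violate (6) form a dense $G_\delta$ set. They are all Liouville numbers, so this set has Hausdorff dimension zero.

### 3.4. General polynomial models

**Theorem 6.** *Under Conditions 2 and 3, for all large $N$,*

$$\sup_{\theta\in\Theta,\,G\in\mathcal G}\mathbb E_{\theta,G}|\widehat\theta-\theta|\le\exp\left\{-\frac{c\log N}{(\log\log N)^{1/(m-1)}}\right\}.$$

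No explicit solution of the ODE is required. We do not claim a matching lower bound in this generality.

## 4. Examples

### 4.1. Lotka–Volterra model

System (3) is a special case of the microbiota model of Stein et al. (2013), which is the model analyzed by Clairon (2018). The known bounded functions $\rho_1,\rho_2$ may include a treatment effect. Observe both species, take $\chi\subset(0,\infty)^2$, and write $z=x_1(0)$ and $x=x_2(0)$. With $I_a(t)=\int_0^t\rho_a$ and $b(t)=\int_0^te^{I_2}$, the solution is

$$X_1(t)=z\,e^{I_1(t)}\{1+b(t)x\}^\theta,\qquad X_2(t)=\frac{x\,e^{I_2(t)}}{1+b(t)x}.$$

Since $b$ is strictly increasing, Condition 1 holds for every schedule, with $b_j=b(t_j)$ and $a_j=-1/b_j$.

**Remark 7.** It matters that the times are common to all subjects. Suppose instead that one visit occurs at an independent time $\tau$, uniform on a window. Let $\phi\ge0$ be a non-zero smooth function supported inside that window. Integration by parts, as in Brunel et al. (2014), shows that the two measurements $Y_1,Y_2$ at this visit satisfy

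$$\mathbb E[(\phi'+\rho_1\phi)(\tau)Y_1]+\theta\,\mathbb E[\phi(\tau)Y_1Y_2]=0.$$

The second expectation is positive, so a ratio of sample means is $\sqrt N$-consistent.

### 4.2. Gompertz model

For $\dot x=-\rho x\log x$ with $K\subset(0,\infty)$ and two visits, $\mu_\theta(x)=(x,x^\theta)$, where $\theta=e^{-\rho t_1}$. Condition 1 holds with $K'=\{1\}$. This is also Gaussian errors-in-variables regression with regression function $x^\theta$. Corollary 4 thus gives the minimax rate for an instance of the model of Butucea and Taupin (2008).

### 4.3. Nagumo model

Let $\dot x=x(1-x)(x-\theta)$, with $\chi\subset(0,1)$ disjoint from $\Theta$. Put $g=x(1-x)\partial_x$. The Lie algebra in Condition 3 contains $g$ and $xg$. For a non-constant polynomial $P$, we have $[g,Pg]=(gP)g$, and $gP$ has degree one more than $P$. So the algebra contains every polynomial multiple of $g$. The $m$ sampled states are distinct points of $(0,1)$, and Lagrange interpolation gives Condition 3. Theorem 6 applies.

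## 5. Conclusion

For power-law flows observed at common times, the cost of leaving the initial conditions unspecified is given by (4). It depends on the number of visits and on the arithmetic of the parameter. The lower bound applies to every method, including profiled tracking estimators with any weights, mesh or bias correction.

The results have three limits. The constants in the exponents do not match, so we do not identify the power of $N$ in the polynomial regime. The noise variance and the other coefficients of a power-law model are assumed known. Finally, the estimator is a theoretical one, and we make no claim about its performance at moderate sample sizes.

---

# Supplementary materials

## A. Upper bound

Let $R_N$ solve $R_N\,\omega(R_N)=\log L$. For large $N$,

$$H_N(\theta)\ge L/R_N\quad\text{for all }\theta. \tag{7}$$

Indeed, if $n\le L/R_N$, the second term in (4) is at least $L\omega(R_N)/\log L=L/R_N$.

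### A.1. Reduction to a deterministic problem

This subsection holds under Condition 1 or Condition 2. In both cases, $\mu_\theta$ is holomorphic and bounded on a fixed complex neighbourhood of $\chi$, uniformly in $\theta$.

For $|\alpha|\le k_0$, Jensen's inequality and the Gaussian moment bound give

$$\mathbb Eh_\alpha(Y_1)^2\le(Ck_0)^{k_0}=N^{1/4+o(1)}.$$

There are $L^{O(1)}$ such indices. By Chebyshev's inequality, the true pair satisfies $S_N(\theta,G)\le N^{-1/4}$ outside an event of probability $N^{-1/4+o(1)}$. Outside that event, the fitted pair $(\theta',G')$ satisfies

$$\max_{|\alpha|\le k_0}|M_\alpha(\theta,G)-M_\alpha(\theta',G')|\le3N^{-1/4}. \tag{8}$$

Since $\Theta$ is bounded, the exceptional event can be absorbed in the bounds of Theorems 3(i) and 6. It remains to bound $\Delta=|\theta-\theta'|$ under (8).

Put $\varepsilon_N=N^{-1/20}$, and write $\lesssim$ for an inequality that holds up to a factor $L^{C}$. The *size* of a polynomial is the sum of the absolute values of its coefficients in the monomial basis.

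**Lemma 8.** *Assume (8). If a real polynomial $P$ has degree at most $k_0/2$ and size at most $N^{1/20+o(1)}$, then*

$$\|P\circ\mu_{\theta'}\|_\chi+\|\nabla(P\circ\mu_\theta)\|_\chi\lesssim\|P\circ\mu_\theta\|_\chi+\varepsilon_N .$$

*The same holds with $\theta$ and $\theta'$ exchanged.*

*Proof.* Apply (8) to $P^2$ and use the bounds on the densities. This gives

$$\|P\circ\mu_{\theta'}\|_{L^2(\lambda)}^2\le4\|P\circ\mu_\theta\|^2_{L^2(\lambda)}+N^{-3/20+o(1)}.$$

Let $F$ be either composite function. It is holomorphic and bounded by $N$ on a fixed neighbourhood of $\chi$. Truncating its Chebyshev series at degree $CL$ changes $F$ and $\nabla F$ by at most $1/N$ on $\chi$. The Markov and Nikolskii inequalities for polynomials on a box then give

$$\|F\|_\chi+\|\nabla F\|_\chi\lesssim\|F\|_{L^2(\lambda)}+1/N.$$

The two displays prove the lemma. If $K'$ is a point, the variable $z$ is omitted. ∎

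### A.2. Control of transverse derivatives

Now assume Condition 1, and put $U=\prod_ju_j$. Call a polynomial $Q$ in $(x,1/u,y)$ *admissible* if it has degree at most $k_0/3$ in $x$, degree $O(\log L)$ in the other variables, and size at most $N^{1/20+o(1)}$. Admissibility survives a bounded number of applications of $\partial_x$, of $T_j$, and of multiplication by $1/u_j$. Write

$$[Q]=\|Q^\theta\|_K+\varepsilon_N .$$

**Proposition 9.** *Under (8), every admissible $Q$ satisfies $\Delta\,[T_jQ]\lesssim[Q]$ for $j=1,\dots,r$.*

*Proof.* For a suitable integer $s=O(\log L)$, the expression $(zU)^sQ$ is a polynomial in the observed quantities $x,z,zy_1,\dots,zy_r$, and Lemma 8 applies to it. On $\chi$, the factor $(zU)^s$, its inverse and its gradient are at most $L^C$. Hence

$$\|Q^{\theta'}\|_K+\|(Q^\theta)'\|_K\lesssim[Q], \tag{9}$$

and likewise with $\theta$ and $\theta'$ exchanged.

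Introduce the derivations

$$W_i=\sum_j(x-a_j)^{-i}T_j,\qquad \xi=\partial_x+\theta W_1,\qquad \xi'=\partial_x+\theta'W_1 .$$

They satisfy $(\xi Q)^\theta=(Q^\theta)'$ and $(\xi'Q)^{\theta'}=(Q^{\theta'})'$. So (9) gives $[\xi Q]\lesssim[Q]$. It also gives $[\xi'Q]\lesssim[Q]$: pass from $\theta$ to $\theta'$, bound the derivative there, and pass back.

Since $\xi'-\xi=(\theta'-\theta)W_1$ and $\Delta$ is bounded, we obtain $\Delta[W_1Q]\lesssim[Q]$. The identity

$$iW_{i+1}=W_i\xi-\xi W_i$$

now gives $\Delta[W_iQ]\lesssim[Q]$ for $i\le r$, by induction. The Vandermonde matrix $((x-a_j)^{-i})_{i,j\le r}$ has a bounded inverse on $K$. Solving for the $(T_jQ)^\theta$ proves the claim. ∎

### A.3. Proof of Theorem 3(i)

Write $H=H_N(\theta)$ and take $J$ from Proposition 2. Fix $\eta\in(0,1)$ such that $2rJ\eta\le1/20$ and $C_1\eta\le1/20$. Define $R_*$ by

$$\frac L{\log L}\,\omega(R_*)=\frac H2 .$$

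By (7), $R_*\to\infty$ uniformly in $\theta$. Also $R_*\le\log L$.

Put $R_1=\lfloor\eta R_*\rfloor$. Dirichlet's theorem provides an irreducible $p/q$ with $q\le R_1$ and $|\delta|\le1/R_1$, where $\delta=q\theta-p$. Let $n=\log(1/|\delta|)\in(0,\infty]$.

*Case 1: $n\ge H/2$.* Take $Q=y_1^qu_1^{-p}-1$, which is admissible. Then $\|Q^\theta\|_K\le C|\delta|$ and $\|(T_1Q)^\theta\|_K\ge c$. Proposition 9 gives

$$\Delta\lesssim e^{-H/2}+\varepsilon_N.$$

*Case 2: $n<H/2$.* By (4), the second term attached to $p/q$ exceeds $H/2$. Therefore $2qL/n>R_*$. Put

$$R=q\lfloor R_1/q\rfloor,\qquad k=\lfloor k_0/4\rfloor,\qquad \Lambda=C_1k\omega(R).$$

Then $R_1/2\le R\le R_1$, the triple $(p/q,R,k)$ is regular, and $nR/q\le2\eta L$.

When an element of $\mathcal P(k,JR)$ is expanded in monomials, its size exceeds its norm by a factor of at most

$$L^C|\delta|^{-rJR/q}\le L^CN^{2rJ\eta}.$$

So the polynomial $Q$ of Proposition 2 is admissible. By (5), so are the $D^\alpha Q$ with all $\alpha_j<J$.

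Since $R\asymp R_*$ and $\omega(R)\le\eta\,\omega(R_*)$, we have $cH\le\Lambda\le L/40$. In particular $[Q]\le2e^{-2\Lambda}$.

Proposition 1 supplies an $\alpha$ with $[D^\alpha Q]\ge\|(D^\alpha Q)^\theta\|_K\ge e^{-\Lambda}$. Necessarily $1\le|\alpha|\le rJ$. Apply Proposition 9 a total of $|\alpha|$ times, using $|\delta|\le1$:

$$\Delta^{|\alpha|}e^{-\Lambda}\lesssim e^{-2\Lambda}.$$

By (7), $\log L=o(H)$, and also $H\le L$. Both cases therefore give $\Delta\le e^{-cH}$. ∎

### A.4. Proof of Theorem 6

Assume (8) and $\Delta>0$. For a polynomial $P$ on $\mathbb R^{dm}$, write $[P]=\|P\circ\mu_\theta\|_\chi+\varepsilon_N$.

Let $\xi=f(\cdot,\theta)^{[m]}$ and $\xi'=f(\cdot,\theta')^{[m]}$. Because the ODE is autonomous,

$$(\xi P)\circ\mu_\theta=f(\cdot,\theta)\cdot\nabla(P\circ\mu_\theta),$$

and similarly for $\xi'$. As in Proposition 9, Lemma 8 gives $[\xi P]+[\xi'P]\lesssim[P]$.

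The field $(\xi'-\xi)/\Delta$ is the second field of Condition 3, for a unit vector $v$. By compactness in $(\theta,v,x_0)$, the brackets of some bounded length $s$ span $\mathbb R^{dm}$ with smallest singular value bounded below. Hence every first-order partial derivative satisfies

$$\Delta^s[\partial P]\lesssim[P], \tag{10}$$

provided that $P$ has degree at most $k_0/3$ and size $N^{o(1)}$.

Write the variables as $(x,y)\in\mathbb R^d\times\mathbb R^{dr}$, where $x$ is the state at time $0$. Put $k=\lfloor k_0/(4d)\rfloor$ and $A=\lceil(\log L)^{1/r}\rceil$. Consider the polynomials of degree at most $k$ in each coordinate of $x$ and less than $A$ in each coordinate of $y$. They form a space of dimension $(k+1)^dA^{dr}>(kA^r)^d$.

We can therefore choose $P$ of size $1$ such that $P\circ\mu_\theta$ has no tensor Chebyshev term with all indices below $kA^r$. This function is bounded by $e^{Ck}$ on a fixed complex neighbourhood of $\chi$. So

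$$[P]\le e^{Ck-ckA^r}+\varepsilon_N\le e^{-cL}.$$

On the other hand, $\sup|P|\ge e^{-Ck}$ on $\chi\times[0,1]^{dr}$, since $P$ has size $1$ and degree $O(k)$. Taylor's formula in $y$ around $\mu_\theta(x)$ shows that $[\partial_y^\alpha P]\ge e^{-Ck}$ for some $|\alpha|\le drA$. Iterating (10) gives

$$\min(\Delta,1)^{sdrA}\le L^{CA}e^{Ck-cL}.$$

Hence $\Delta\le e^{-cL/A}$. ∎

## B. Lower bound

### Proof of Theorem 3(ii)

Write $H=H_N(\theta)$ and $\Delta=|\theta-\theta'|$. If $H=L$, take $G=G'=\lambda$. The total variation distance for one subject is then $O(\Delta)$, and the claim follows for large $C$.

Suppose $H<L$. Only finitely many fractions make the bracket in (4) smaller than $L$, so some $p/q$ attains the infimum. Put $R=q\lceil4L/n\rceil$. Then $R\le5qL/n$. Since $\omega(2qL/n)<\log L$, we have $R\le C\log L$ and $n\ge cL/\log L$.

Set $k_1=\lceil8L/\log L\rceil$, $s=C_2k_1$ and $k=(r+1)s$, where the integer $C_2$ is fixed in Step 2. For large $N$, the triple $(p/q,R,k)$ is regular, and

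$$n+k\omega(R)\le CH. \tag{11}$$

*Step 1: construction of the laws.* On $\mathcal P(k,R)$ define

$$\langle Q_1,Q_2\rangle=\int U^{-2s}Q_1^\theta Q_2^\theta\,d\lambda,\qquad \Phi(Q)=\int U^{-s}(Q^{\theta'}-Q^\theta)\,d\lambda .$$

On $K$, the functions $Q^\theta$ and $(Q^\theta)'$ are bounded by $e^{Ck}\|Q\|$, and $U^{\pm s}$ is bounded by $e^{Ck}$. By Proposition 1 with $J=1$, the function $|Q^\theta|$ exceeds $\frac12e^{-C_1k\omega(R)}\|Q\|$ on an interval of length at least $e^{-Ck\omega(R)}$. Thus

$$\langle Q,Q\rangle\ge e^{-Ck\omega(R)}\|Q\|^2 .$$

Replacing $\theta$ by $\theta'$, with $\delta$ unchanged in the definition of $w_j$, moves each $y_j$ and $w_j$ by at most $Cqe^n\Delta$. Under the hypothesis on $\Delta$, these functions remain bounded on $K$. It follows that

$$|\Phi(Q)|\le e^{Ck+n}\Delta\|Q\|.$$

Let $Q_0$ represent $\Phi$ in this inner product, and put $g=U^{-s}Q_0^\theta$. The last two displays give

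$$\|g\|_K\le e^{Ck\omega(R)+n}\Delta .$$

By (11), this is at most $1/2$ when the constant in the theorem is large enough. Taking $Q=U^s$ in $\langle Q_0,Q\rangle=\Phi(Q)$ shows that $\int g\,d\lambda=0$. So $G=(1+g)\lambda$ and $G'=\lambda$ belong to $\mathcal G$, and

$$\int U^{-s}Q^\theta\,dG=\int U^{-s}Q^{\theta'}\,dG'\qquad\text{for all }Q\in\mathcal P(k,R). \tag{12}$$

Under both laws, $z$ is uniform on $K'$ and independent of $x$.

*Step 2: comparison of moments.* A monomial of degree at most $k_1$ in the noiseless data has the form $V(z,x,1/u)\prod_jy_j^{e_j}$. Here $e_j\le k_1$, and $V$ is a polynomial of degree $O(k_1)$ that is bounded by $C^{k_1}$ on $\chi$. Write $e_j=\gamma_j+q\beta_j$ with $0\le\gamma_j<q$. Then

$$y_j^{e_j}=y_j^{\gamma_j}u_j^{p\beta_j}(1+\delta w_j)^{\beta_j},\qquad |p\beta_j|\le Ck_1 .$$

Discard the binomial terms of degree at least $R/q$ in some $w_j$. Under either parameter, this changes the monomial by at most

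$$C^{k_1}|\delta|^{R/q}\le N^{-4+o(1)}.$$

If $C_2$ is large enough, what remains is a sum of terms $z^iU^{-s}Q$ with $Q\in\mathcal P(k,R)$. By (12),

$$|M_\alpha(\theta,G)-M_\alpha(\theta',G')|\le N^{-4+o(1)}\qquad\text{for }|\alpha|\le k_1 .$$

*Step 3: total variation.* The density of $N(\mu,\sigma^2I)$ with respect to $N(0,\sigma^2I)$ is $\sum_\alpha\mu^\alpha h_\alpha/(\sigma^{2|\alpha|}\alpha!)$. Under the latter law, $h_\alpha$ has $L^2$ norm $\sigma^{|\alpha|}\sqrt{\alpha!}$. The total variation distance for one subject is therefore at most

$$\sum_\alpha\frac{|M_\alpha(\theta,G)-M_\alpha(\theta',G')|}{\sigma^{|\alpha|}\sqrt{\alpha!}}\le N^{-4+o(1)}+\sum_{i>k_1}\frac{C^i}{\sqrt{i!}}=N^{-4+o(1)} .$$

For $N$ subjects it is at most $N$ times larger. ∎

## C. Proofs of the corollaries

*Proof of Corollary 4.* Theorem 3(i) and (7) bound the risk of $\widehat\theta$ by $e^{-cL/R_N}$.

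For the converse, fix $p/q$ in the interior of $\Theta$ and take $\theta=(p+e^{-L/R_N})/q$. Then

$$H_N(\theta)\le\frac L{R_N}+\frac L{\log L}\,\omega(2qR_N)\le\frac{CL}{R_N}.$$

Apply Theorem 3(ii) with $\theta'=\theta+e^{-C'L/R_N}$ and $C'$ large. Le Cam's two-point inequality gives $\mathcal R_N\ge\frac12(1-1/N)|\theta'-\theta|$.

Hence $\log(1/\mathcal R_N)\asymp L/R_N$. Finally, $R_N=(\log L)^{1/m}$ if $m\ge3$, and $R_N\asymp(\log L/\log\log L)^{1/2}$ if $m=2$. ∎

*Proof of Corollary 5.* Assume (6). For a fraction with $n\le\sqrt L$, the second term in (4) exceeds $L$ when $N$ is large. For a fraction with $\sqrt L<n\le L$, (6) gives $\log L\le2B\omega(2q)$, so that term is at least $L/(2B)$. Thus $H_N(\theta)\ge L\min\{1,1/(2B)\}$, and Theorem 3(i) applies.

If (6) fails for every $B$, there is a sequence of fractions along which $\log n/\omega(2q)\to\infty$. Fix $T>1$ and take $N=\lceil e^{Tn}\rceil$. Along this sequence,

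$$\frac{H_N(\theta)}L\le\frac1T+\frac{\omega(4qT)}{\log n}\longrightarrow\frac1T .$$

Since $T$ is arbitrary, $\liminf H_N(\theta)/L=0$. Theorem 3(ii) completes the proof. ∎

## D. The two polynomial estimates

Let $x_*$ be the midpoint of $K$. Let $\mathbb D$ be the closed disc with centre $x_*$ and radius $4\varrho$, where $\varrho$ is small enough for the real diameter of $\mathbb D$ to lie in $K$. Define the Riemann surface

$$S=\{(x,\ell)\in\mathbb C\times\mathbb C^r:\ e^{\ell_j}=u_j(x),\ j=1,\dots,r\}.$$

It covers $\mathbb C\setminus\{a_1,\dots,a_r\}$ with deck group $\mathbb Z^r$. For $\nu\in\mathbb Z^r$, let $\mathbb D_\nu$ be the lift of $\mathbb D$ on which $\ell_j=\log u_j+2\pi\mathrm i\nu_j$. We identify $K$ with its lift on which $\ell$ is real. Each $Q^\theta$ extends holomorphically to $S$ through

$$y_j=e^{\theta\ell_j},\qquad w_j=(e^{\delta\ell_j}-1)/\delta .$$

### D.1. Proof of Proposition 1

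We use Lemmas 10 and 11, proved in Section E. In this proof, $c$ and $C$ do not depend on $J$, provided that $k$ is large in terms of $J$.

Let $\|Q\|=1$, and suppose that the stated inequality fails. For $\alpha\in\{0,\dots,J-1\}^r$, put $F=U^k(D^\alpha Q)^\theta$. By (5), $\|D^\alpha Q\|\le e^{o(k)}$. We check three bounds on $F$.

- On $S$ we have $|y_j|=|u_j|^\theta$ and $|w_j|\le(1+|u_j|^\delta)/|\delta|$. The factor $U^k$ absorbs every negative power of $|u_j|$ that occurs. So $|F|(1+|x|)^{-Ck}$ is bounded on $S$.
- On $\mathbb D_\nu$ we have $|y_j|\le C$ and $|w_j|\le C(2+|\nu|)$. So $|F|\le(2+|\nu|)^{Ck}$ there.
- On $K$ we have $|F|\le e^{-(C_1-C)k\omega(R)}$.

Lemma 10 with $\kappa=Ck$ now gives

$$|(D^\alpha Q)^\theta|\le e^{-(cC_1-C)kR}$$

on the part $|x-x_*|\le\varrho$ of every $\mathbb D_\nu$ with $\nu\in\{0,\dots,R-1\}^r$.

Write $Q=\sum p_{\gamma\beta}(x)y^\gamma w^\beta$. Fix $x$ with $|x-x_*|\le\varrho$, and apply Lemma 11 in each variable $y_j$ in turn. Every $p_{\gamma\beta}(x)$ then obeys the same bound, up to a factor $e^{o(k)}$.

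The $p_{\gamma\beta}$ have degree at most $k$. Cauchy's inequalities bound their coefficients at the cost of a further factor $e^{Ck}$. Therefore

$$1=\|Q\|\le e^{-(cC_1-C)kR},$$

which is false for a sufficiently large $C_1$. ∎

### D.2. Proof of Proposition 2

Put $A=JR$. Since $\dim\mathcal P(k,A)>kA^r$, there is a $Q$ of norm $1$ such that $Q^\theta$ vanishes to order at least $kA^r$ at $x_*$. The constants below do not depend on $J$, once $k$ is large.

Suppose $r\ge2$. Choose a closed disc centred at $x_*$ that contains $K$ in its interior and contains no $a_j$. On this disc $|Q^\theta|\le e^{Ck}$. Schwarz's lemma gives

$$\|Q^\theta\|_K\le e^{Ck-ckA^r}.$$

Suppose $r=1$. Then $Q^\theta$ is an entire function of $\ell=\log u_1$. It is bounded by $e^{CkA}$ on the disc of radius $A$ around $\log u_1(x_*)$. Schwarz's lemma gives, for large $J$,

$$\|Q^\theta\|_K\le(C/A)^{kA}.$$

In both cases $\|Q^\theta\|_K\le e^{-ck\omega(JR)}$ once $J$ is large. Since $\omega(JR)\ge J\omega(R)$, it suffices to require also $cJ\ge2C_1$. ∎

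## E. Useful lemmas

### E.1. Propagation of smallness

**Lemma 10.** *Let $F$ be holomorphic on $S$, and let $\kappa\ge1$ and $\Lambda\ge0$. Assume that*

*(a) $|F|(1+|x|)^{-\kappa}$ is bounded on $S$;*

*(b) $|F|\le(2+|\nu|)^\kappa$ on each $\mathbb D_\nu$;*

*(c) $|F|\le e^{-\Lambda}$ on $K$.*

*Then, for $R\ge2$ and $\max_j|\nu_j|\le R$,*

$$\log|F|\le-c\Lambda\frac R{\omega(R)}+C\kappa R$$

*on the part $|x-x_*|\le\varrho$ of $\mathbb D_\nu$. The constants do not depend on the bound in (a).*

*Proof.* We may assume $F\not\equiv0$. Let $\Gamma$ and $\Gamma'$ be the circles of radii $\varrho$ and $3\varrho$ around $x_*$. Put $h=-\log|F|$, which is superharmonic. Let $V(\nu)$ be the mean of $h$ over the lift of $\Gamma'$ in $\mathbb D_\nu$. By (b), and by the two-constants theorem in each half of $\mathbb D_0$,

$$V(\nu)\ge-\kappa\log(2+|\nu|),\qquad V(0)\ge c\Lambda-\kappa. \tag{13}$$

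*Step 1: a random walk on the sheets.* Start a planar Brownian motion uniformly on $\Gamma'$. Almost surely it avoids the $a_j$, so it lifts to $S$. A *cycle* consists of running until $\Gamma$ is reached and then until $\Gamma'$ is reached again. Cycles are finite, by recurrence.

Over $|x-x_*|\ge\varrho$, the function $h+\kappa\log|x-x_*|$ is superharmonic, and it is bounded below by (a). Inside each $\mathbb D_\nu$, the function $h$ is superharmonic. Hence the conditional expectation of $h$ increases by at most $\kappa\log3$ over one cycle.

From a point of $\Gamma$, the exit law on $\Gamma'$ has density at least $1/2$ with respect to the uniform law. We may therefore toss an independent fair coin on reaching $\Gamma$, in such a way that on heads the cycle ends at a uniform point independent of the past. Let $Z\in\mathbb Z^r$ be the total change of sheet up to the first head. The number of cycles has mean $2$. By (a), $h$ is bounded below on the union of the lifts of $\Gamma'$. Optional stopping gives

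$$V(\nu)\ge\mathbb EV(\nu+Z)-2\kappa\log3. \tag{14}$$

*Step 2: the law of $Z$.* Complex conjugation shows that $Z$ is symmetric. We claim that, with $\mathbf e_j$ the coordinate vectors,

$$\mathbb P(|Z|>t)\le\frac Ct\quad(t>0),\qquad \mathbb P(Z=i\mathbf e_j)\ge\frac c{1+i^2}\quad(i\in\mathbb Z). \tag{15}$$

For the first bound, consider the functions $1/(x-x_*)$ and $u_j/(x-x_*)$. They are bounded outside $\Gamma$ and bounded away from zero on $\Gamma'$. Until $\Gamma$ is reached, the logarithm of each one along the path is a time-changed planar Brownian motion. It stays in a left half-plane and starts at a bounded distance from the edge. By the Cauchy exit law and the reflection principle, its imaginary part moves by more than $t$ with probability at most $C/t$.

Each $\ell_j$ is a difference of two such logarithms, and the sheet does not change in the second half of a cycle. So the change of sheet in one cycle has tail at most $C/t$, whatever the starting point. If $|Z|>t$, then for some $i$ the $i$th cycle takes place and contributes more than $t/(2i^2)$. Thus

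$$\mathbb P(|Z|>t)\le\sum_{i\ge1}2^{1-i}\,\frac{2Ci^2}{t}\le\frac{C'}t .$$

For the second bound, fix a small circle around $a_j$ and the concentric circle of twice its radius. Fix a simply connected corridor that avoids all the punctures and joins $\mathbb D$ to a sector of the annulus between these circles. Consider the following three events in succession.

- The path follows the corridor to a short arc of the inner circle in the middle of the sector, without meeting $\Gamma$. This has probability at least $c$.
- It winds $i$ times around $a_j$ and first reaches the outer circle in the middle half of the sector. The change of argument has a Cauchy law, so this has probability at least $c/(1+i^2)$.
- It returns along the corridor to $\Gamma$, and the coin shows heads. This has probability at least $c$.

Together they force $Z=i\mathbf e_j$, which proves (15).

*Step 3: a hitting probability.* Replace $Z$ by $0$ with probability $1/2$. Both (14) and (15) remain valid, and the characteristic function $\psi$ of the new step is real and non-negative.

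The first bound in (15) gives $1-\psi(\tau)\le C|\tau|$. For the reverse inequality, use the second bound and the identity

$$\sum_{i\ge1}\frac{1-\cos is}{i^2}=\frac{\pi|s|}2-\frac{s^2}4,\qquad|s|\le\pi .$$

So $1-\psi(\tau)\asymp|\tau|$ on $[-\pi,\pi]^r$. By Fourier inversion, the $t$-step probabilities satisfy, for $t\ge1$,

$$p_t(0)\asymp t^{-r},\qquad p_t(0)-p_t(\nu)\le C|\nu|\,t^{-r-1}.$$

Let $t_*$ be a sufficiently large fixed multiple of $R$. Then $p_t(\nu)\ge cR^{-r}$ for $t_*/2\le t\le t_*$. By the Markov property, the walk started at $\nu$ visits $0$ by time $t_*$ with probability at least

$$\frac{\sum_{t\le t_*}p_t(\nu)}{\sum_{t\le t_*}p_t(0)}\ge c\,\frac R{\omega(R)} .$$

Here the denominator is bounded if $r\ge2$, and is $O(\log R)$ if $r=1$.

*Step 4: conclusion.* Iterate (14) until the walk reaches $0$ or time $t_*$, whichever comes first. Let $\nu'$ be its final position. Since $\mathbb E\log(1+|Z|)<\infty$, we have $\mathbb E\log(2+|\nu'|)\le CR$. Then (13) gives

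$$V(\nu)\ge c\Lambda R/\omega(R)-C\kappa R .$$

On $\mathbb D_\nu$, the function $\log|F|-\kappa\log(2+|\nu|)$ is subharmonic and non-positive. For $|x-x_*|\le\varrho$, the Poisson kernel of $\Gamma'$ is at least $1/2$. Therefore

$$\log|F(x)|\le\tfrac12\{\kappa\log(2+|\nu|)-V(\nu)\},$$

and the lemma follows. ∎

### E.2. Interpolation at clustered nodes

**Lemma 11.** *Fix $J$. Take a regular triple, a point $x\in\mathbb D$ and an index $j$, which we omit from the notation. Put $y_\nu=u^\theta e^{2\pi\mathrm i\theta\nu}$ for $0\le\nu<R$. Let*

$$P(y)=\sum_{\gamma<q,\ \beta<JR/q}c_{\gamma\beta}\,y^\gamma w^\beta$$

*have complex coefficients. Then, for a constant $C_J$ depending only on $J$ and the model,*

$$\sum|c_{\gamma\beta}|\le R^{C_JR}\max_{\nu<R,\ i<J}|D^iP(y_\nu)| .$$

*In particular, the factor is $e^{o(k)}$, however small $\delta$ is.*

*Proof.* Write $|P|$ for the sum of the moduli of the coefficients of a polynomial in the basis $y^\gamma w^\beta$. Since $y^q=u^p(1+\delta w)$, we have $|P_1P_2|\le C^q|P_1||P_2|$. Call a quantity *moderate* if it is at most $R^{C_JR}$.

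The nodes can be written as

$$y_\nu=u^{p/q}e^{2\pi\mathrm ip\nu/q}\{1+O(R|\delta|)\}.$$

Over a block of $q$ consecutive indices, the leading factors run through the roots of $y^q-u^p=\delta u^pw$. The product of the $y-y_\nu$ over such a block thus differs from $\delta u^pw$ by a polynomial of degree less than $q$ and norm at most $C^qR|\delta|$. So the block product itself has norm at most $C^qR|\delta|$.

Let $\Pi_\nu=\prod_{\nu'\ne\nu}(y-y_{\nu'})$. There are $R/q$ blocks. Up to moderate factors,

$$|\Pi_\nu|\le|\delta|^{R/q-1},\qquad|(y-y_\nu)\Pi_\nu|\le|\delta|^{R/q}.$$

Next let $0<h<R$ be an integer. Because $R|\delta|\le1$, the distance from $h\theta$ to $\mathbb Z$ is at least $1/(qR)$ if $q\nmid h$, and at least $|\delta|$ if $q\mid h$. Up to a moderate factor, therefore,

$$|\Pi_\nu(y_\nu)|\ge|\delta|^{R/q-1}.$$

It follows that the polynomials

$$B_{\nu,i}=\left(\frac{\Pi_\nu}{\Pi_\nu(y_\nu)}\right)^{J}\left(\frac{y-y_\nu}\delta\right)^i,\qquad \nu<R,\quad i<J,$$

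have moderate norms. They have degree less than $JR$ and vanish to order $J$ at every node other than $y_\nu$.

The $J\times J$ matrix $(D^{i'}B_{\nu,i}(y_\nu))_{i',i}$ is triangular, with diagonal entries $i!\,y_\nu^i$. Its entries are moderate, by (5) and the bound $|w(y_\nu)|\le CR$. Its inverse is then moderate too. So the $B_{\nu,i}$ form a basis of the polynomials of degree less than $JR$. Expanding $P$ in this basis proves the lemma. ∎
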